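# The exact error rate of spliced diffusion bridges and its effect on likelihood inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bladt and Sørensen approximate a diffusion bridge over an interval of length $\Delta$ by splicing a forward path to a time-reversed path, and they correct the result by a Metropolis–Hastings algorithm. For every ergodic one-dimensional diffusion with locally Lipschitz, non-degenerate coefficients, we show that the total variation error of the splice has exponential rate exactly $\lambda$, the spectral gap. When $\lambda$ is an isolated eigenvalue, we find the exact constant and show that no fixed number of Metropolis–Hastings steps improves the rate. This rate can be too slow for likelihood inference. We consider the estimation of an unknown time scale for diffusions with additive noise and a smooth restoring drift that grows like a power of order at least one. The E-step of the EM-algorithm is taken to be the expectation under the law of the sampler. For all large $\Delta$ and all sufficiently large samples, the EM iterates then increase to infinity, even when started at the true value. If the Metropolis–Hastings chain is restarted in each E-step, a burn-in of order $\Delta$ is necessary and sufficient for a fixed point near the true value. For the Ornstein–Uhlenbeck process without burn-in, infinity attracts the iterates as soon as the correlation between consecutive observations is below an explicit threshold, approximately $0.16$.

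## 1. Introduction

In this paper, we determine the accuracy in long time intervals of the bridge simulation method of Bladt and Sørensen [6]. We then ask whether this accuracy suffices for the purpose of the method, which is likelihood inference from low-frequency data.

The method runs one copy of a diffusion forward from $a$ at time $0$ and an independent copy backward from $b$ at time $\Delta$. If the paths meet, they are joined at their first meeting. Otherwise both are discarded. The spliced path can be used as an approximate bridge, or as the proposal in a pseudo-marginal algorithm in the sense of Andrieu and Roberts [1]. Its law is that of a bridge conditioned to be hit by an auxiliary diffusion. The initial law of the auxiliary diffusion was corrected by Bladt, Mider and Sørensen [5], and we use the corrected method throughout.

For a diffusion with spectral gap $\lambda>0$, the rejection probability and the probability of not being hit were bounded in [6] by $O(e^{-\lambda\Delta/2})$. It was remarked there that, for the latter probability, $1/2$ can be replaced by any number less than one. The construction was later extended to several dimensions by Bladt, Finch and Sørensen [4] and freed of discretization error by Mider et al. [16]. Exact methods of other kinds are given by Beskos et al. [3] and Blanchet, Jin and Liu [7]. The splice remains attractive for its simplicity. Baltazar-Larios, Bladt and Sørensen [2] use it in EM-algorithms and Gibbs samplers, and report good experience with the uncorrected approximation. We know of no earlier lower bound on its error, and of no analysis of how that error affects estimators.

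We first show that the exponential rate of the error is exactly $\lambda$. A spectral gap is therefore necessary as well as sufficient for exponential accuracy. If $\lambda$ is an isolated eigenvalue, the error after a fixed number $j$ of Metropolis–Hastings steps is asymptotic to an explicit constant times $(N+1)^{-j}e^{-\lambda\Delta}$. Here $N$ is the number of auxiliary geometric variables drawn in each step.

The dependence between consecutive observations also has size $e^{-\lambda\Delta}$, and it carries all the information about the time scale of the process. Longer intervals thus weaken the signal as fast as they improve the bridge. Our main result concerns diffusions with additive noise and a restoring drift of at least linear power growth (Condition 3.1). For every such diffusion, the leading bias of the score for the time scale has the same sign, and it overwhelms the signal. For long intervals and large samples, the EM-algorithm of [6] then diverges from the true value, even without Monte Carlo or discretization error. With restarted chains, a burn-in of order $\Delta$ is needed to prevent this, and is enough to restore a fixed point near the true value. The simulated time per bridge is then of order $\Delta^2$.

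Like [6], we use the formula of Karlin and McGregor [12]. The proof of Theorem 2.3 shows that the probability of not being hit is carried by atypical paths. A related phenomenon was established for Brownian and Ornstein–Uhlenbeck walls by Mallein and Miłoś [15]. The upper bound on the burn-in uses a standard coupling of independence samplers; see Liu [14], Roberts and Rosenthal [17] and Deligiannidis et al. [9]. The sign of the bias comes from the virial identity for Schrödinger operators and an inequality of Favard [10].

Section 2 treats the accuracy of the bridges, and Section 3 the EM-algorithm. The Ornstein–Uhlenbeck threshold is calculated in Section 4. Section 5 summarizes the results and their limits.

## 2. Accuracy of the simulated bridges

### 2.1. The approximate bridge

Consider
$$dX_t=\alpha(X_t)\,dt+\sigma(X_t)\,dW_t$$
on an open interval, where $\alpha$ and $\sigma$ are locally Lipschitz and $\sigma>0$. We assume throughout that $X$ is ergodic: the speed measure is finite and the scale function is unbounded at both ends. The invariant law and its density are both denoted by $\nu$, and its distribution function by $F$. We write $\mu(f)$ for the integral of $f$ with respect to a measure $\mu$.

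The transition density with respect to $\nu$, denoted by $k_t(x,y)$, is continuous, positive and symmetric; see Itô and McKean [11]. Let $P_t$ be the semigroup on $L^2(\nu)$. Let $\lambda\ge0$ be the bottom of the spectrum of minus the generator on the functions of mean zero. Since $k_t(a,b)=\langle k_1(a,\cdot),P_{t-2}k_1(b,\cdot)\rangle$, the spectral theorem gives $k_t(a,b)\to1$ as $t\to\infty$.

Let $X^1$ and $X^2$ be independent copies of $X$ started at $a$ and $b$, and let $\tau$ be the first time $t\le\Delta$ at which $X^1_t=X^2_{\Delta-t}$. The spliced path equals $X^1_t$ before $\tau$ and $X^2_{\Delta-t}$ afterwards. Denote by $r_\Delta$ the probability of no meeting, and by $Q_0$ the law of the spliced path given a meeting. The law of the exact bridge is $Q_\infty$, with expectation $E_{ab}$.

For a path $x$ on $[0,\Delta]$, let $u(x)$ be the probability that a stationary copy $Y$ of the diffusion avoids $x$. Put
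$$\varepsilon=E_{ab}u .$$
This is $1-\pi_\Delta$ in the notation of [6]. We always have $u(x)<1$, since $Y$ may start below $x$ and end above it.

The next lemma is the corrected form of Theorem 2.1 of [6], cf. [5]. We include a proof because the normalizing constant is needed.

**Lemma 2.1.** *We have $1-r_\Delta=k_\Delta(a,b)(1-\varepsilon)$ and $dQ_0/dQ_\infty=(1-u)/(1-\varepsilon)$.*

*Proof.* Take as reference an independent pair $(X,Y)$ with $X_0=a$ and $Y$ stationary. Up to a time $t<\Delta$, the pair $(X^1,X^2_{\Delta-\cdot})$ has density $k_{\Delta-t}(Y_t,b)$, by reversibility. The pair formed by a bridge and $Y$ has density $k_{\Delta-t}(X_t,b)/k_\Delta(a,b)$. By optional stopping, the same formulas hold at the first meeting time when it is less than $\Delta$.

At that time $X=Y$, so the densities differ only by the factor $k_\Delta(a,b)$. Afterwards, both the spliced path and the bridge continue as bridges to $b$. A meeting at time $\Delta$ has probability zero for both pairs. Hence $(1-r_\Delta)Q_0=k_\Delta(a,b)(1-u)Q_\infty$. ∎

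### 2.2. The rate in long time intervals

Let $K_t$ be the semigroup on $L^2(\nu\otimes\nu)$ of two independent copies killed when they meet. It acts separately on the two sets $D_\pm=\{(x,y):\pm(x-y)>0\}$. By [12], its kernel on each of them is
$$k_t(x,x')k_t(y,y')-k_t(x,y')k_t(y,x').$$
The kernel is strictly positive there, being that of a locally elliptic diffusion killed on leaving a connected open set.

Thus $K_t$ on $D_\pm$ is the restriction of $P_t\otimes P_t$ acting on antisymmetric functions. These split orthogonally into the functions $f(x)-f(y)$ and those with mean zero in each variable. On the second part the norm is at most $e^{-2\lambda t}$. Consequently $\|K_t\|=e^{-\lambda t}$.

Put $h_a(x,y)=\int K_1((a,y_0),(x,y))\,\nu(dy_0)$ and $\tilde h_b(x,y)=h_b(y,x)$. Then $0\le h_a(x,y)\le k_1(a,x)$, so $h_a$ is square integrable. The Markov property and reversibility give
$$k_\Delta(a,b)\,\varepsilon=\langle h_a,K_{\Delta-2}h_b\rangle,\qquad r_\Delta=\langle h_a,K_{\Delta-2}\tilde h_b\rangle. \tag{2.1}$$

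A lower bound on $\varepsilon$ does not by itself bound the error from below, because a constant $u$ would cause no error. The main point of the following theorem is that no such cancellation occurs on the exponential scale. Write $d_{\Delta,0}=\sup_A|Q_0(A)-Q_\infty(A)|$.

**Theorem 2.2.** *For all $a$ and $b$, each of $r_\Delta$, $\varepsilon$ and $d_{\Delta,0}$ is $O(e^{-\lambda\Delta})$, and*
$$\lim_{\Delta\to\infty}\frac{\log r_\Delta}{\Delta}=\lim_{\Delta\to\infty}\frac{\log\varepsilon}{\Delta}=\lim_{\Delta\to\infty}\frac{\log d_{\Delta,0}}{\Delta}=-\lambda .$$
*This includes the case $\lambda=0$.*

*Proof.* The upper bounds follow from (2.1) and $d_{\Delta,0}\le\varepsilon$.

For the lower bounds we use the following fact; see Keller et al. [13]. If $f,g\in L^2(D_+)$ are non-negative and non-zero, then
$$t^{-1}\log\langle f,K_tg\rangle\to-\lambda. \tag{2.2}$$
Indeed, $h=\min(K_1f,K_1g)$ is strictly positive, and $\langle f,K_{t+2}g\rangle\ge\langle h,K_th\rangle$. If the last quantity decayed at a rate $\lambda'>\lambda$, every function bounded by a multiple of $h$ would have its spectral measure in $[\lambda',\infty)$. Such functions are dense, which contradicts $\|K_t\|=e^{-\lambda t}$. Now (2.1) and (2.2) settle $r_\Delta$ and $\varepsilon$.

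For $d_{\Delta,0}$, use the test function $\Theta=\Theta_1\Theta_2$, where
$$\Theta_1=F(X_1)-E[F(X_1)\mid X_0,X_2],\qquad \Theta_2=F(X_3)-E[F(X_3)\mid X_2,X_4].$$
Since $|\Theta|\le1$ and $E_{ab}\Theta=0$, Lemma 2.1 gives, for $\Delta>5$,
$$2d_{\Delta,0}\ge E_{ab}|u-\varepsilon|\ge E_{ab}[\Theta u]=\frac{\langle f,K_{\Delta-5}h_b\rangle}{k_\Delta(a,b)}. \tag{2.3}$$
Here $f$ is defined, for the reference pair $(X,Y)$ of Lemma 2.1, by
$$f(x,y)\,\nu(dx)\nu(dy)=E[\Theta;\ X\ne Y\text{ throughout }[0,4],\ X_4\in dx,\ Y_4\in dy].$$
As $|f(x,y)|\le k_4(a,x)$, this function is square integrable. It remains to show that it is non-negative, and non-zero on $D_+$.

Condition on $Y$, $X_2$ and $X_4$. The pieces of $X$ on $[0,2]$ and $[2,4]$ are then independent bridges. A bridge is stochastically increasing in each end-point: run two bridges towards their common end-point and merge them when they meet. Hence the conditional probability that $X>Y$ on $[0,2]$, given also $X_1=x$, is non-decreasing in $x$. It vanishes for $x\le Y_1$. Its covariance with $F(X_1)$ is therefore non-negative, and is positive unless the event has probability zero. The same holds on $[2,4]$.

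The contribution of $\{X>Y\}$ to $f$ is the product of these two covariances, so it is non-negative and not identically zero. For $\{X<Y\}$ both covariances are non-positive, and their product is again non-negative. Apply (2.2) to (2.3). ∎

### 2.3. The Metropolis–Hastings correction

Fix an integer $N\ge1$. A proposal is a pair $(x,R)$ with $x\sim Q_0$. Given $x$, the variable $R$ is the number of independent stationary paths needed to obtain $N$ that hit $x$. Thus $R$ is a sum of $N$ geometric variables with success probability $1-u(x)$.

A move from $(x,R)$ to a new proposal $(x',R')$ is accepted with probability $\min(1,R'/R)$. Under the proposal law, $ER=N/(1-\varepsilon)$. The invariant law has density $R/ER$ with respect to the proposal law, and its path marginal is $Q_\infty$. Let $Q_j$ be the law of the path after $j$ steps when the chain starts from a proposal. Put
$$d_{\Delta,j}=\sup_A|Q_j(A)-Q_\infty(A)|,\qquad \zeta_j=(N+1)^{-j},\qquad\zeta_\infty=0.$$

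Suppose that $\lambda>0$ is an isolated point of the spectrum, with an eigenfunction $\varphi$ such that $\nu(\varphi^2)=1$. By the Perron–Frobenius theorem for $K_t$ on $D_+$, the eigenvalue is simple and $\varphi$ can be chosen strictly increasing. Define
$$\Phi_\pm(x,y)=|\varphi(x)-\varphi(y)|\,1_{D_\pm}(x,y),$$
$$G_\pm(x)=\int\Phi_\pm(x,y)\,\nu(dy),\qquad \nu_\pm(dx)=\nu(dx)\int\Phi_\pm(x,y)^2\,\nu(dy).$$
The $\Phi_\pm$ are orthonormal, the $\nu_\pm$ are probability measures, and $G_+-G_-=\varphi$. Let $\Pi$ be the projection on the span of $\Phi_+$ and $\Phi_-$. For some $\gamma>0$,
$$K_t=e^{-\lambda t}\{\Pi+O(e^{-\gamma t})\}\ \text{ in operator norm},\qquad \langle h_a,\Phi_\pm\rangle=e^{-\lambda}G_\pm(a). \tag{2.4}$$

**Theorem 2.3.** *Suppose that $\lambda>0$ is an isolated point of the spectrum. Then, as $\Delta\to\infty$,*
$$r_\Delta\sim\{G_+(a)G_-(b)+G_-(a)G_+(b)\}\,e^{-\lambda\Delta}.$$
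*Moreover, there is $\kappa>0$ such that, uniformly for $0\le j\le\kappa\Delta$,*
$$d_{\Delta,j}\sim\zeta_j\,\varepsilon\sim(N+1)^{-j}\{G_+(a)G_+(b)+G_-(a)G_-(b)\}\,e^{-\lambda\Delta}.$$

The proof requires two lemmas. Let $K^{(m)}_t$ be the semigroup of independent copies $(X,Y^1,\dots,Y^m)$, killed when $X$ meets one of the $Y^i$. Write its norm as $e^{-\lambda_mt}$, so that $\lambda_0=0$ and $\lambda_1=\lambda$. Ignoring the killing in the first and last unit of time gives
$$k_\Delta(a,b)\,E_{ab}[u^m]\le\|k_1(a,\cdot)\|\,\|k_1(b,\cdot)\|\,e^{-\lambda_m(\Delta-2)}. \tag{2.5}$$

**Lemma 2.4.** *If $\lambda>0$ is isolated, then $\lambda_2>\lambda$. If $P_1$ is compact, then $\lambda_m\to\infty$.*

*Proof.* The kernel of $K^{(2)}_1$ is dominated by that of $K_1\otimes P_1$. The norm $e^{-\lambda}$ of the latter operator is an isolated eigenvalue, with eigenspace spanned by $\Phi_\pm\otimes1$.

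Suppose $\lambda_2=\lambda$, and take unit vectors $f_n\ge0$ with $\|K^{(2)}_1f_n\|\to e^{-\lambda}$. By domination, a subsequence converges to some $f\ge0$ in that eigenspace, and $K^{(2)}_1f=(K_1\otimes P_1)f$. Integrating this identity gives, for stationary copies,
$$E[f(X_1,Y^1_1);\ X\text{ avoids }Y^1\text{ and meets }Y^2\text{ in }[0,1]]=0 .$$
This is impossible, because $Y^2$ hits every path with positive probability.

For the second claim, let $\mathcal E$ be the Dirichlet form of $X$, and put $\underline F=\min(F,1-F)$. If $g(x)=0$, the Poincaré inequality applied to the parts of $g$ on either side of $x$ gives $\mathcal E(g)\ge\lambda\underline F(x)\,\nu(g^2)$. Using this in each variable $y_i$, we get
$$\lambda_m\ge\inf\{\mathcal E(g)+m\lambda\,\nu(\underline F g^2):\nu(g^2)=1\}.$$
Sets of unit vectors with bounded $\mathcal E$ are relatively compact, and $\underline F>0$. The infimum therefore tends to infinity. ∎

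**Lemma 2.5.** *For all $j\ge0$ and $m\ge1$,*
$$Q_j\le\frac{Q_\infty}{1-\varepsilon},\qquad d_{\Delta,j}\le e^{-j/m}+2(m+N)\frac{E_{ab}[u^m]}{1-\varepsilon}. \tag{2.6}$$
*If $\varepsilon\le1/(4N)$, then*
$$\frac{dQ_j}{dQ_\infty}=1-\zeta_j(u-\varepsilon)+O\big(u^2+E_{ab}[u^2]\big), \tag{2.7}$$
*where the constant depends only on $N$.*

*Proof.* In this proof, $E$ refers to the proposal law. After $j$ steps the chain has a density $f_j(R)$ with respect to that law, where $f_0=1$ and
$$f_{j+1}(i)=E[f_j(R)\min(1,i/R)]+f_j(i)\,E[(1-R/i)^+]. \tag{2.8}$$
This linear map preserves order and fixes the function $i\mapsto i$. Hence $0\le f_j(i)\le i/N$. Since $E[R\mid x]=N/(1-u)$, the first inequality in (2.6) follows.

For the second, couple the chain to a stationary one by common proposals and uniform variables. They merge as soon as the chain with the larger $R$ accepts. If both start with $R\le Nm$, this has probability at least $1/m$ in each step. For either chain, the probability of starting with $R>Nm$ is at most $E[R;R>Nm]/N$. On this event one of the geometric variables exceeds $m$, so
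$$\frac{E[R;R>Nm]}{N}\le Q_0\Big(u^m\Big\{m+\frac N{1-u}\Big\}\Big)\le(m+N)\frac{E_{ab}[u^m]}{1-\varepsilon}.$$

To prove (2.7), put $\delta_j(i)=f_j(i)-(1-\varepsilon)i/N$. This function also satisfies (2.8), and $E\delta_j(R)=0$ and $|\delta_j(i)|\le i/N$. Because $E(R-N)=N\varepsilon/(1-\varepsilon)\le1/2$, we have $P(R=N)\ge1/2$ and $E[R;R>N]=O(\varepsilon)$. It follows that
$$\delta_j(N)=O(\varepsilon),\qquad \delta_{j+1}(N+1)=\frac{\delta_j(N+1)}{N+1}+O(\varepsilon).$$
As $\delta_0(N+1)=-1/N+O(\varepsilon)$, we obtain $N\delta_j(N+1)=-\zeta_j+O(\varepsilon)$, uniformly in $j$.

Given the path, $R$ equals $N$ with probability $(1-u)^N$ and $N+1$ with probability $Nu(1-u)^N$. Thus
$$(1-u)E[R;R\ge N+2\mid x]=N-N(1-u)^{N+1}\{1+(N+1)u\}=O(u^2).$$
Therefore
$$\frac{dQ_j}{dQ_\infty}=1+\frac{1-u}{1-\varepsilon}E[\delta_j(R)\mid x]=\text{constant}-\zeta_ju+O(u^2+\varepsilon^2).$$
Integration determines the constant. Since $\varepsilon^2\le E_{ab}[u^2]$, this proves (2.7). ∎

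*Proof of Theorem 2.3.* The asymptotics of $r_\Delta$ and $\varepsilon$ follow from (2.1) and (2.4). By (2.5) and (2.7),
$$d_{\Delta,j}=\zeta_jE_{ab}[(u-\varepsilon)^+]+O(e^{-\lambda_2\Delta}).$$
Choose $0<\kappa<(\lambda_2-\lambda)/\log(N+1)$. It then suffices to show that $E_{ab}[(u-\varepsilon)^+]\sim\varepsilon$.

Write $u=u_++u_-$, where $u_+(x)$ and $u_-(x)$ are the probabilities that $Y$ stays below and above $x$. For $1\le s\le t\le\Delta-1$,
$$k_\Delta(a,b)E_{ab}[F(X_s)F(X_t)u_\pm]=\langle K_{s-1}(h_a1_{D_\pm}),\,FK_{t-s}FK_{\Delta-t-1}h_b\rangle,$$
where $F$ acts by multiplication in the first variable. By (2.4), under the probability measure proportional to $u_\pm Q_\infty$, the mean of $F(X_s)F(X_t)$ tends to $\nu_\pm(F)^2$ as $s$, $t-s$ and $\Delta-t$ tend to infinity. Likewise, the mean of $F(X_t)$ tends to $\nu_\pm(F)$.

Hence $\bar F=\Delta^{-1}\int_0^\Delta F(X_t)\,dt$ converges in probability to $\nu_\pm(F)$ under that measure. Under $Q_\infty$ it converges to $1/2$, by the same argument with $P_t$.

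The density $d\nu_+/d\nu$ is strictly increasing and $d\nu_-/d\nu$ is strictly decreasing, so $\nu_-(F)<1/2<\nu_+(F)$. Let $A=\{|\bar F-1/2|>\delta\}$ for a small $\delta>0$. Then
$$\varepsilon\ge E_{ab}[(u-\varepsilon)^+]\ge E_{ab}[u;A]-\varepsilon Q_\infty(A)=\varepsilon(1-o(1)).\qquad∎$$

## 3. Consequences for maximum likelihood estimation

### 3.1. The EM-algorithm for a time scale

Consider the model
$$dX_t=c\,\alpha(X_t)\,dt+\sqrt c\,dW_t,\qquad c>0, \tag{3.1}$$
in which $\alpha$ is known and $c$ is to be estimated. A model with diffusion coefficient $\sqrt c\,\sigma(x)$ takes this form after the Lamperti transformation, which preserves the meetings of paths. We assume the following.

**Condition 3.1.** The drift $\alpha$ belongs to $C^3(\mathbb R)$, and its first three derivatives grow at most polynomially. As $|x|\to\infty$, we have $\alpha'(x)=o(\alpha(x)^2)$. For some $\beta\ge1$, the ratio $-\alpha(x)\operatorname{sgn}(x)/|x|^\beta$ is bounded above and below by positive constants for large $|x|$.

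The condition holds for every polynomial of odd degree with negative leading coefficient. It thus covers the Ornstein–Uhlenbeck process and the usual double-well models.

From now on, the notation of Section 2 refers to the process with $c=1$, on an interval of length $T=c\Delta$. Both samplers commute with this change of time, so we can use $T$ as the parameter. The data $x_0,\dots,x_n$ are observations of the stationary process at spacing $\Delta$, and the true parameter is $T_0$. Let $\mu_n$ be the empirical law of the pairs $(a,b)=(x_{i-1},x_i)$.

Put $V=(\alpha^2+\alpha')/2$. This function is bounded below and is of order $|x|^{2\beta}$ at infinity, while $-\log\nu(x)$ is of order $|x|^{\beta+1}$. By Girsanov's theorem, the law of $X$ on $[0,T]$ has density $\{\nu(X_T)/\nu(X_0)\}^{1/2}\exp(-\int_0^TV(X_t)\,dt)$ with respect to Wiener measure. This gives the formula of Dacunha-Castelle and Florens-Zmirou [8],
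$$k_T(a,b)=\frac{e^{-(b-a)^2/(2T)}}{\sqrt{2\pi T\,\nu(a)\nu(b)}}\;E\exp\Big(-\int_0^TV\big(\ell_t+\sqrt T\,W^\circ_{t/T}\big)\,dt\Big). \tag{3.2}$$
Here $\ell_t=a+(b-a)t/T$, and $W^\circ$ is a standard Brownian bridge.

The EM-algorithm in Section 4.1 of [6] uses the data augmentation of Roberts and Stramer [18] and Beskos et al. [3]. For (3.1), the missing data in each interval are the path $(X-\ell)/\sqrt c$. One iteration replaces $T$ by $s^2T$, where $s>0$ maximizes
$$\Psi(s)=-\log s-\frac{\mu_n((b-a)^2)}{2s^2T}-s^2\int Q_j\Big(\int_0^TV\big(\ell_t+s(X_t-\ell_t)\big)\,dt\Big)\,\mu_n(da,db). \tag{3.3}$$

For $j=\infty$ this is the exact EM-algorithm. For finite $j$ we call it the *EM-algorithm with burn-in $j$*. It corresponds to averaging over infinitely many independent runs of $j$ steps, each started from a proposal. The case $j=0$ uses the approximate bridges.

**Theorem 3.2.** *Under Condition 3.1, there are $\kappa>0$ and $T_*<\infty$, depending only on $\alpha$ and $N$, with the following property. Let $T_0\ge T_*$. Almost surely, for all sufficiently large $n$, for every initial value $T^{(0)}\ge T_*$ and every $j\le\kappa\min(T_0,T^{(0)})$, the iterates $T^{(k)}$ of the EM-algorithm with burn-in $j$ are uniquely defined and strictly increasing, and*
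$$T^{(k)}\sim\lambda^{-1}\log k\qquad\text{as }k\to\infty .$$

In particular, the algorithm diverges when started at the true value. The divergence is slow enough to be mistaken for convergence. The next theorem shows that the restriction on $j$ has the right order.

**Theorem 3.3.** *Under Condition 3.1, there are finite $\kappa'$ and $T_*$, depending only on $\alpha$ and $N$, with the following property. Let $T_0\ge T_*$ and $j\ge\kappa'T_0$. Almost surely, for all sufficiently large $n$, the EM-algorithm with burn-in $j$ has a fixed point within distance $e^{-T_0}$ of $T_0$.*

Both theorems are proved in Section 3.3, after a study of the score.

### 3.2. The bias of the score

Define
$$S=-\frac12+\frac{(b-a)^2}{2T}-\int_0^T\Big\{V(X_t)+\frac12(X_t-\ell_t)V'(X_t)\Big\}\,dt,\qquad A_{T,j}(a,b)=Q_j(S).$$
Differentiation of (3.3) and (3.2) gives
$$\Psi'(1)=2\mu_n(A_{T,j}),\qquad A_{T,\infty}(a,b)=T\,\partial_T\log k_T(a,b).$$

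We need estimates that are uniform in the end-points. Below, $C$ denotes a constant and $\Lambda$ a bound of the form $C(1+|a|+|b|)^C$. Both may change from line to line, but the constants do not depend on $a$, $b$, $t$, $T$ or $j$.

Let $\tilde k(x,y)$ be $k_1(x,y)$ times the mean of $\exp(\sup_{t\le1}|X_t|)$ for the bridge from $x$ to $y$ of length one. This kernel is symmetric. Put $w(a)=\|\tilde k(a,\cdot)\|$, so that $w(a)\ge\|k_1(a,\cdot)\|\ge1$.

**Lemma 3.4.** *For all large $T$, all $a,b$, all $t\in[0,T]$ and $0\le j\le\infty$, and for fixed $m\ge0$ and $p\ge1$,*
$$w(a)^2\nu(a)\le C\exp(-|a|^{\beta+1}/C), \tag{3.4}$$
$$k_T(a,b)\,E_{ab}[e^{|X_t|}u^m]\le C_m\,w(a)w(b)\,e^{-\lambda_mT}, \tag{3.5}$$
$$1-r_T\ge\exp\{-C(1+|a|+|b|)^{\beta+1}\}, \tag{3.6}$$
$$Q_j(|X_t|^p)\le\Lambda. \tag{3.7}$$

*Proof.* Let $Z$ be a Brownian bridge from $0$ to $0$ of length two. By the Cauchy–Schwarz inequality and Girsanov's formula,
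$$w(a)^2\nu(a)\le C\,E\exp\Big(2\sup|a+Z|-\int_0^2V(a+Z_t)\,dt\Big)\le Ce^{2|a|}\Big\{Ee^{-2\int_0^2V(a+Z_t)\,dt}\Big\}^{1/2}.$$
For large $|a|$, the probability that $|Z|$ exceeds $|a|/2$ before time $|a|^{1-\beta}$ is at most $C\exp(-|a|^{\beta+1}/C)$. If it does not, the integral of $V$ is at least $|a|^{\beta+1}/C-C$. This proves (3.4). In particular, $\tilde k$ and $k_1$ are Hilbert–Schmidt kernels, so (2.4) and both parts of Lemma 2.4 apply.

The proof of (3.5) is that of (2.5), with the factor $e^{|X_t|}$ absorbed in $\tilde k$. If $t$ lies in the first or last unit interval, replace $k_1$ by $\tilde k$ there. Otherwise, choose a unit interval in $[1,T-1]$ that contains $t$. Ignore the killing in it, and use the bounded operator $\tilde k\otimes P_1^{\otimes m}$.

For (3.6), apply Jensen's inequality to (3.2) with interval length $(1+|a|)^{1-\beta}/2$. The process started at $a$ is in $[-1,1]$ at that time with probability at least $\exp\{-C(1+|a|)^{\beta+1}\}$. By the Markov property, a bound of the same form holds at time one. Given that $X^1_1$ and $X^2_1$ lie in $[-1,1]$, the two paths meet during $[1,T-1]$ with probability at least $1/2$ when $T$ is large, by (2.1). This gives (3.6).

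Finally, (2.6), Lemma 2.1 and (3.5) with $m=0$ give
$$Q_j(e^{|X_t|})\le Cw(a)w(b)/(1-r_T)\le e^{\Lambda},$$
which implies (3.7). ∎

By (3.4), we can choose $\eta\in(0,1/2)$ so small that $M=\nu^{-1/2+\eta}$ satisfies
$$(1+|a|)^q\,w(a)^{1+\eta}\le C_qM(a)\qquad\text{for every }q. \tag{3.8}$$
Note that $M\in L^2(\nu)$. The leading bias of the score is described by the function
$$\Gamma(a,b)=\sum_\pm G_\pm(a)G_\pm(b)\int\Big\{V(x)+\frac12\Big(x-\frac{a+b}2\Big)V'(x)\Big\}\,\nu_\pm(dx).$$

**Lemma 3.5.** *There is $\gamma\in(0,\lambda]$ such that, uniformly in $a$, $b$, $j$ and large $T$,*
$$\frac{A_{T,j}(a,b)}{Te^{-\lambda T}}=\zeta_j\Gamma(a,b)-\lambda\varphi(a)\varphi(b)+O\Big(\Big\{\frac{\zeta_j}T+e^{-\gamma T}\Big\}M(a)M(b)\Big).$$

*Proof.* Decrease $\gamma$ in (2.4) so that $\gamma\le\min(\lambda_2-\lambda,\eta\lambda)$, and put $z=e^{-\lambda T}w(a)w(b)$. The functions $|\varphi|$ and $G_\pm$ are bounded by $e^\lambda w$. The spectral theorem gives
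$$k_T(a,b)=1+O(z),\qquad \partial_Tk_T(a,b)=-\lambda e^{-\lambda T}\varphi(a)\varphi(b)+O(ze^{-\gamma T}).$$
Also $k_T(a,b)\,\varepsilon=O(z)$.

Let $f$ have polynomial growth. The operator $K_1fK_1$ is bounded, because the kernel of $|f|K_1$ is dominated by $C\tilde k\otimes k_1$. For $2\le t\le T-2$, (2.4) therefore gives
$$\begin{aligned}k_T(a,b)E_{ab}[f(X_t)u]&=\langle K_{t-2}h_a,\,(K_1fK_1)K_{T-t-2}h_b\rangle\\&=e^{-\lambda T}\sum_\pm G_\pm(a)G_\pm(b)\,\nu_\pm(f)+O\big(z\{e^{-\gamma t}+e^{-\gamma(T-t)}\}\big).\end{aligned}$$
By (3.5), the resulting estimate also holds for the remaining $t\in[0,T]$. Taking $f=V+xV'/2$ and $f=V'$ and integrating over $t$, we find
$$k_T(a,b)\,E_{ab}[uS]=-Te^{-\lambda T}\Gamma(a,b)+O(\Lambda z).$$

Choose $z_0>0$ so small that $z\le z_0$ implies $k_T(a,b)\ge1/2$ and $\varepsilon\le1/(4N)$. When $z\le z_0$, (2.7) gives
$$A_{T,j}=(1+\zeta_j\varepsilon)A_{T,\infty}-\zeta_jE_{ab}[uS]+O\big(E_{ab}[u^2|S|]+E_{ab}[u^2]\,E_{ab}|S|\big).$$
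By (3.5) and (3.7), the last term is $O(\Lambda Tze^{-\gamma T})$. Hence
$$A_{T,j}=Te^{-\lambda T}\{\zeta_j\Gamma(a,b)-\lambda\varphi(a)\varphi(b)\}+O\big(\Lambda\{\zeta_jz+Tze^{-\gamma T}+Tz^{1+\eta}\}\big).$$

This also holds when $z>z_0$. In that case $|A_{T,j}|\le\Lambda T$ by (3.7), and the main term is $O(\Lambda Tz)$, so both are $O(\Lambda Tz^{1+\eta})$. Now apply (3.8). ∎

The mean of $\varphi(x_0)\varphi(x_1)$ is only $e^{-\lambda T_0}$. The behaviour of the algorithm is therefore decided by $\bar\Gamma=(\nu\otimes\nu)(\Gamma)$. This number is a difference of two positive terms, and the next lemma shows that the same term is the larger one for every drift.

**Lemma 3.6.** *Let $g=\nu(G_+)=\nu(G_-)$. Then*
$$\bar\Gamma\ge\big(1-1/\sqrt3\big)\lambda g^2>0 .$$

*Proof.* The functions $\psi_0=\sqrt\nu$ and $\psi_1=\varphi\sqrt\nu$ are normalized eigenfunctions of $-\frac12\partial^2+V$, with eigenvalues $0$ and $\lambda$. By (3.4) and the eigenvalue equations, they and their first three derivatives decay faster than any power. This justifies the integrations by parts below.

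Multiplying the eigenvalue equations by $\psi_i'$ and by $x\psi_i'$, and integrating, gives $\int V'\psi_i^2=0$ and the virial identities
$$\int(V+\tfrac12xV')\psi_0^2=0,\qquad\int(V+\tfrac12xV')\psi_1^2=\lambda .$$
The measure $\nu_++\nu_-$ has density $\psi_0^2+\psi_1^2$. Hence
$$(\nu_++\nu_-)(V+\tfrac12xV')=\lambda,\qquad \nu_-(V')=-\nu_+(V'). \tag{3.9}$$

Put $J=\varphi'\nu\ge0$ and $\chi(x,y)=\psi_1(x)\psi_0(y)-\psi_0(x)\psi_1(y)$. Then $\frac12\nabla^2\chi=\{V(x)+V(y)-\lambda\}\chi$. Differentiation with respect to $x$ shows that
$$V'(x)\chi^2=\tfrac12(\chi\nabla^2\chi_x-\chi_x\nabla^2\chi).$$
On the diagonal, $\chi=0$ and $\chi_x=-\chi_y=J$. Green's formula on $D_+$ thus yields
$$\nu_+(V')=\iint_{D_+}V'(x)\chi^2\,dx\,dy=\int J^2\,dx. \tag{3.10}$$

The eigenvalue equation for $\varphi$ reads $J'=-2\lambda\varphi\nu$. It implies
$$g=2\nu(\varphi F)=\frac{\nu(J)}\lambda,\qquad \nu(x\varphi)=\frac1{2\lambda}\int J\,dx,\qquad\int\frac{J^2}\nu\,dx=2\lambda .$$
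Using (3.9), (3.10) and $G_+-G_-=\varphi$, we get
$$\bar\Gamma=\lambda g^2-\frac g2\,\nu(x\varphi)\int J^2\,dx=\lambda g^2-\frac g{4\lambda}\int J\,dx\int J^2\,dx. \tag{3.11}$$
By the Cauchy–Schwarz inequality,
$$\int J\,dx\le\sqrt{2\lambda},\qquad\int J^2\,dx\le\sqrt{2\lambda\,\nu(J^2)} .$$

As a function of $F\in(0,1)$, $J$ has the decreasing derivative $-2\lambda\varphi$, so it is concave. Favard's inequality [10] states that $\int_0^1f^2\le\frac43(\int_0^1f)^2$ for every non-negative concave $f$. Hence $\nu(J^2)\le\frac43\lambda^2g^2$. The term subtracted in (3.11) is therefore at most $\lambda g^2/\sqrt3$. ∎

### 3.3. The M-step and the proofs of the theorems

The function $\Psi$ need not be concave, so we must check that its global maximum lies in the direction of the score.

**Lemma 3.7.** *For every $C_0$ there are $T_1$ and $C$ with the following property. Suppose that $T\ge T_1$, $\mu_n(M\otimes M)\le C_0$ and $\mu_n((b-a)^2)\ge1/C_0$. Then, for every $j$, the function $\Psi$ has a unique maximizer $s$, and*
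$$s-1=C'\,\mu_n(A_{T,j})/T\qquad\text{for some }C'\in[1/C,C].$$

*Proof.* Take any sequence of triples $(T,j,\mu)$ with $T\to\infty$, where $\mu$ satisfies the two bounds. It suffices to prove the conclusion, with some $C$, far out along a subsequence. By (3.8), all moments of $\mu$ are bounded, so we may assume that $\mu$ converges weakly.

Draw $(a,b)$ from $\mu$, a path from $Q_j$, and $t$ uniformly from $[0,T]$. By (2.6), $d_{T,j}\le\varepsilon$, which tends to zero locally uniformly in $(a,b)$. The marginal density $k_t(a,x)k_{T-t}(x,b)/k_T(a,b)$ of the bridge tends to one in $L^1(\nu)$ as $t$ and $T-t$ grow, again locally uniformly. So $(\ell_t,X_t)$ converges in law to a pair $(L,\xi)$, where $\xi\sim\nu$ is independent of $L$. All moments are bounded, by (3.7).

Consequently $-\Psi/T$ converges to
$$H(s)=s^2\,EV(L+s(\xi-L)),$$
together with its first two derivatives, locally uniformly on $(0,\infty)$. Integration by parts with $\nu'=2\alpha\nu$ gives
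$$H(s)=-\tfrac12\nu(\alpha^2)+\tfrac12E\big[\{\alpha(\xi)-s\,\alpha(L+s(\xi-L))\}^2\big].$$
The last term vanishes at $s=1$. It cannot vanish elsewhere, since $\nu$ would then be invariant under a non-trivial dilation. Moreover, $H(1)<0$ and
$$H''(1)=E\big[\{\alpha(\xi)+(\xi-L)\alpha'(\xi)\}^2\big]>0,$$
because $(x-l)\alpha(x)$ is not constant for any $l$.

It remains to exclude very small and very large $s$. The sum of the first two terms in (3.3) is at most $\frac12\log(C_0T)$, and $V$ is bounded below. Hence $\Psi(s)/T\le Cs^2+o(1)$ uniformly in $s$. Next, for some $C$, eventually $|\ell_t|\le C$ and $|X_t-\ell_t|\ge1/C$ with probability at least $1/2$. Since $V(x)\to\infty$, there is a fixed $s_1$ such that eventually $\Psi(s)\le0$ for all $s\ge s_1$.

Thus maximizers exist, and they all tend to $1$. In a neighbourhood of $1$, $-\Psi''/T$ lies between two positive constants. The claim follows from the mean value theorem and $\Psi'(1)=2\mu(A_{T,j})$. ∎

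*Proof of Theorem 3.2.* The function $\Gamma$ is a finite sum of products $f_1(a)f_2(b)$ with $f_1,f_2\in L^2(\nu)$. By the ergodic theorem, almost surely for all large $n$,
$$\mu_n(\Gamma)=\bar\Gamma+O(e^{-\lambda T_0}),\qquad\mu_n(\varphi\otimes\varphi)=O(e^{-\lambda T_0}),\qquad\mu_n(M\otimes M)\le2\nu(M^2).$$
If $T_*$ is large, then eventually $\mu_n((b-a)^2)$ also exceeds the variance of $\nu$. None of these four statements involves $T$ or $j$. Lemma 3.5 gives
$$\frac{\mu_n(A_{T,j})}{\zeta_jTe^{-\lambda T}}=\bar\Gamma+O\Big(\frac1T+\frac{e^{-\gamma T}+e^{-\lambda T_0}}{\zeta_j}\Big).$$

Take $\kappa=\gamma/\{2\log(N+1)\}$ and $T_*$ large. By Lemma 3.6, the right-hand side lies in $[\bar\Gamma/2,2\bar\Gamma]$ for all $T\ge T^{(0)}$. By Lemma 3.7, the increment $T^{(k+1)}-T^{(k)}$ then lies between two positive multiples of $\zeta_jT^{(k)}e^{-\lambda T^{(k)}}$.

Put $y_k=e^{\lambda T^{(k)}}$. The increment $y_{k+1}-y_k$ lies between two positive multiples of $\zeta_j\log y_k$. Hence $\zeta_jk/C\le y_k\le y_0+Ck\log y_k$, and so $\log y_k\sim\log k$. ∎

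**Remark.** The proof applies unchanged to a mixture of the laws $Q_j$, with $\zeta_j$ replaced by its average. Write $T'=\min(T_0,T^{(0)})$. After decreasing $\kappa$, the theorem therefore also covers an E-step that discards at most $\kappa T'$ states of each chain and averages over at most $e^{\kappa T'}$ subsequent states.

*Proof of Theorem 3.3.* Here $E$ denotes the mean over $(a,b)=(x_0,x_1)$. Put $\mathcal L(T)=E\log(k_T/k_{T_0})$ and $f=\operatorname{sgn}\varphi$. Pinsker's inequality and the spectral theorem give
$$-\mathcal L(T)\ge\tfrac12\langle f,(P_{T_0}-P_T)f\rangle^2\ge\tfrac12\langle f,\varphi\rangle^4\,(e^{-\lambda T_0}-e^{-\lambda T})^2 .$$
By (3.7) we may differentiate under the expectation, so $\mathcal L'(T)=EA_{T,\infty}/T$. The mean value theorem yields points $T_-<T_0<T_+$, within $e^{-T_0}$ of $T_0$, such that
$$\mp EA_{T_\pm,\infty}\ge C^{-1}e^{-(1+2\lambda)T_0}. \tag{3.12}$$

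By (2.6), Lemma 2.1 and Lemma 3.4,
$$d_{T,j}\le e^{-j/m}+C_m\,e^{-\lambda_mT}\exp\{C(1+|a|+|b|)^{\beta+1}\}.$$
Since $d_{T,j}\le1$, the last term may be raised to any power $\eta'\in(0,1)$. For small $\eta'$, independent of $m$, the resulting function of $(a,b)$ has bounded mean, because both marginals are $\nu$. The Cauchy–Schwarz inequality and (3.7) now give
$$E|A_{T,j}-A_{T,\infty}|\le CT\,(Ed_{T,j})^{1/2}\le CT\,\big(e^{-j/m}+C_me^{-\eta'\lambda_mT}\big)^{1/2}.$$
Using Lemma 2.4, choose first $m$ and then $\kappa'$ so large that this is of smaller order than the bound in (3.12). By the ergodic theorem, almost surely $\mu_n(A_{T_-,j})>0>\mu_n(A_{T_+,j})$ for all large $n$.

Finally, $A_{T,j}(a,b)$ is continuous in $T$. To see this, rescale time to $[0,1]$, and write the bridge as $\ell+\sqrt T\,W^\circ$ and the auxiliary path as $y+\sqrt T\,W$. By Girsanov's formula, the laws of $W^\circ$ and $(y,W)$ have densities, continuous in $T$, with respect to fixed measures. For given $W^\circ$ and $W$, the values of $y$ that produce a hit form an interval whose end-points are continuous in $T$.

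By Scheffé's lemma, the proposal law of $(W^\circ,R)$ is thus continuous in total variation, and so is the law after $j$ steps. By (2.6), the density of $W^\circ$ with respect to Brownian bridge measure is bounded locally uniformly in $T$. Since $S$ grows polynomially in $\sup|W^\circ|$, continuity of $A_{T,j}$ follows.

Hence $\mu_n(A_{T,j})$ has a zero in $(T_-,T_+)$. By Lemma 3.7, this zero is a fixed point. ∎

## 4. The Ornstein–Uhlenbeck process

Let $\alpha(x)=-x/2$. Then (3.1) is $dX_t=-\theta X_t\,dt+\sigma\,dW_t$ with $\theta=c/2$ and stationary variance $\sigma^2/(2\theta)=1$. Here $\lambda=1/2$, $\varphi(x)=x$ and $G_\pm(0)=(2\pi)^{-1/2}$. For instance, Theorem 2.3 shows that for $a=b=0$ both the rejection probability and the error of the approximate bridge are asymptotic to $e^{-\theta\Delta}/\pi$.

Let $\rho=e^{-T_0/2}$ be the true correlation between consecutive observations, and define
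$$B(\rho)=\frac1\pi\Big\{\sqrt{1-\frac{\rho^2}4}+\frac\rho2\arccos\Big(-\frac\rho2\Big)-\frac{(1+\rho)(2+\rho)}4\Big\}.$$
We have $B(0)=1/(2\pi)$, and on $[0,1]$
$$B'(\rho)=\frac{2\arccos(-\rho/2)-3-2\rho}{4\pi}<\frac1{10}.$$
The equation $B(\rho)=\rho$ therefore has a unique root $\rho_*$ in $(0,1)$. Numerically $\rho_*\approx0.1599$, which corresponds to $\theta\Delta\approx1.833$.

**Theorem 4.1.** *Consider the EM-algorithm with approximate bridges ($j=0$). In (a)–(c), $T_*$ is a finite constant depending on $\rho$, and the statements hold almost surely for all sufficiently large $n$.*

*(a) If $\rho<\rho_*$, the iterates increase to infinity from every initial value $T^{(0)}\ge T_*$.*

*(b) If $\rho>\rho_*$, the step from every $T\ge T_*$ is downwards.*

*(c) Let $\rho<\rho_*$, and suppose that both $\theta$ and $\sigma$ are estimated. There is no fixed point with $2\theta\Delta\ge T_*$ and with $\sigma^2/(2\theta)$ in a fixed neighbourhood of its true value.*

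*(d) For every large $T$, there is a true correlation $\rho=\rho_*+O(1/T)$ for which $T$ solves the limiting estimating equation $EA_{T,0}(x_0,x_1)=0$.*

By (d), the fitted correlation $e^{-T/2}$ can be arbitrarily small while the true correlation is close to $0.16$.

*Proof.* By symmetry and (3.9), $\nu_\pm(V+xV'/2)=1/4$. By (3.10), $\nu_\pm(V')=\pm\int\nu^2\,dx=\pm1/(2\sqrt\pi)$. Using symmetry again,
$$2E\Gamma(x_0,x_1)=E[G_+(x_0)G_+(x_1)]-\pi^{-1/2}E[x_0G_+(x_0)G_+(x_1)].$$

Let $U_i=x_i-\xi_i$, where $\xi_0$ and $\xi_1$ are independent standard normal variables, independent of the data. Then $G_+(x_i)=E[U_i^+\mid x_i]$. The variables $U_0$ and $U_1$ have variance $2$ and correlation $\rho/2$. Standard bivariate normal integrals give
$$E[U_0^+U_1^+]=\frac1\pi\Big\{\sqrt{1-\frac{\rho^2}4}+\frac\rho2\arccos\Big(-\frac\rho2\Big)\Big\},\qquad E[U_0^+;U_1>0]=\frac{2+\rho}{4\sqrt\pi}.$$
Gaussian integration by parts gives $E[x_0U_0^+U_1^+]=(1+\rho)E[U_0^+;U_1>0]$. Hence $E\Gamma(x_0,x_1)=B(\rho)/2$. By Lemma 3.5, uniformly in $\rho$,
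$$EA_{T,0}(x_0,x_1)=\tfrac12Te^{-T/2}\{B(\rho)-\rho+O(1/T)\}.$$
The left-hand side is continuous in $\rho\in(0,1)$ by (3.7), and (d) follows.

Parts (a) and (b) follow from Lemmas 3.5 and 3.7 as in the proof of Theorem 3.2, since $\mu_n(\Gamma-\lambda\varphi\otimes\varphi)\to\{B(\rho)-\rho\}/2$.

For (c), let $v=\sigma^2/(2\theta)$ be the stationary variance at a fixed point. Along the curve on which $v$ is constant, the two-parameter objective is (3.3) for the data $x_i/\sqrt v$, up to an additive constant and the factor $n$. So $\mu_n(A_{T,0})$ must vanish for the rescaled data.

The functions $\Gamma$, $\varphi\otimes\varphi$ and $M\otimes M$ of the rescaled pair are continuous in $v$. They have an integrable envelope for $v$ near $1$, because $M(x)=C\exp\{(1/4-\eta/2)x^2\}$. Their empirical means therefore converge uniformly for $v$ in a neighbourhood of $1$. If this neighbourhood is small enough, Lemma 3.5 gives $\mu_n(A_{T,0})>0$ for all $T\ge T_*$, a contradiction. ∎

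## 5. Conclusion

The long-interval bounds of Bladt and Sørensen can be sharpened to $O(e^{-\lambda\Delta})$, and this exponent cannot be improved for any of the ergodic diffusions considered here. For a prescribed total variation error, the method does benefit from long intervals. For estimating a time scale under Condition 3.1, the error is as large as the dependence being measured. With restarted chains, a fixed point near the true value then requires of order $\Delta$ Metropolis–Hastings steps, and hence simulated time of order $\Delta^2$ per bridge.

The results on inference are large-sample statements for an E-step without Monte Carlo or discretization error. They do not cover schemes that carry the Metropolis–Hastings state from one parameter update to the next, or bounded drifts such as that of the hyperbolic diffusion. They also do not exclude fixed points below $T_*$, although such a point would underestimate $c$ by a factor of at least $T_0/T_*$.
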